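# The Length of Bids in Prior-Free Pay-Your-Bid Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pay-your-bid auction, a bidder's payment is fixed by her own bid and the outcome. Hoy, Jain and Wilkens asked how rich the bidding language of such an auction must be. When bidders know one another's values for the $m$ outcomes, they showed that $m+1$ numbers per bid support an efficient equilibrium.

We study the question for independent private values, where the bidders know the prior and the auction does not depend on it. We allow any sealed-bid language and any randomized allocation rule, with values and payments bounded by 1. We ask only that every prior admit some $\epsilon$-equilibrium whose expected welfare is within $\epsilon$ of optimal.

For two bidders and $\epsilon=2^{-2m^2}$, the optimal bid length is $m^{\Theta(m)}$ bits, whereas the VCG mechanism needs $O(m^3)$. Whenever $m$ is at least a large constant times $\log(1/\epsilon)$, the length grows as a power of $1/\epsilon$, whereas that of VCG grows as $\log(1/\epsilon)$. In single-parameter settings such as sponsored search, four real numbers and one bit suffice for an exact, fully efficient equilibrium. Our constructions have bidders check one another's bids, and they use a deposit that is forfeited only off the equilibrium path.

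## 1 Introduction

Vickrey [25] already knew the main defect of the first-price auction. If values are drawn from different distributions, bidders shade by different amounts and the item may go to the wrong person. Even the best equilibrium can lose a $1/e^2$ fraction of the welfare [18]. The second-price auction and its generalization, the Vickrey–Clarke–Groves (VCG) mechanism, avoid this loss under every prior. They do so by making each payment depend on other people's bids, so a bidder can no longer check her own bill [1].

One may hope that the defect belongs to the bidding language and that richer bids would remove it. Hoy, Jain and Wilkens [17] made this case under complete information. They isolated the *pay-your-bid property*, under which a payment depends only on the bidder's own bid and the outcome, and asked how complex the bids have to be. In their utility-target auction a bid is a valuation together with one more number, the utility that the bidder requests. This is enough for an efficient equilibrium with at least the VCG revenue.

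Their bidders learn about one another by repeating the auction with fixed values. If values are drawn afresh each time, repetition can teach bidders at most the prior. We ask how long bids must be in that case.

**The Cost of Private Values.** Suppose there are $m$ outcomes, values lie in $[0,1]$, and payments lie in $[-1,1]$. Call an auction *$\epsilon$-good* if, for every independent prior, it has an $\epsilon$-equilibrium that loses at most $\epsilon$ in expected welfare. Let $L(m,\epsilon)$ be the fewest bits per bid in an $\epsilon$-good pay-your-bid auction for two bidders. We prove that for large $m$ and $\epsilon\le 2^{-2m^2}$,
$$m^{m/2}\,2^{-O(m)}\ \le\ L(m,\epsilon)\ \le\ m^{O(m)}\log^2(1/\epsilon).$$
Thus, at high precision, the single extra number of [17] becomes $m^{\Theta(m)}$ numbers. The cost is also visible at moderate precision. For every $c<1/2$, all small $\epsilon$, and $m\ge C_c\log(1/\epsilon)$,
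$$\epsilon^{-c}\ \le\ L(m,\epsilon)\ \le\ \tilde O(m^{3/2}/\epsilon).$$

The lower bounds cover every language and every allocation rule, and they apply to the best equilibrium. They arise only from combining the two requirements. If payments may depend on other bids, or if the auction may depend on the prior, then $O(m\log(1/\epsilon))$ bits suffice.

The proof rests on a statistical effect of paying your bid. A bidder who knows which outcome to expect also knows her payment, so her best attainable utility can be estimated to within $\alpha$ from about $1/\alpha$ samples of her rival's bid. Under VCG this would take about $1/\alpha^2$ samples. In an efficient equilibrium, those utilities encode a great deal of information about the prior. Few samples can carry that information only if each sample is long.

**Audited Bids.** Our upper bounds extend the utility-target auction. Each bidder justifies her target and supplies a random spot check of a neighbor's justification. Overstating a target by $\Delta$ gains at most $\Delta$, so it needs to be caught only with probability about $\Delta$. This slack keeps the checks much shorter than a description of the prior. For single-parameter bidders a check is just two numbers and a bit. We obtain one pay-per-click auction that reproduces the VCG allocation and expected revenue under every independent prior.

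These constructions guarantee that a good equilibrium exists, but they may have bad equilibria too. They also charge a deposit when a check fails.

**Related Work.** The static results of [17] descend from the menu auctions of Bernheim and Whinston [4]. The closest later work is by Dütting, Fischer and Parkes [9]. They show that a first-price position auction with one bid per slot has efficient equilibria under complete information and under identically distributed values. Theorem 5.1 removes the symmetry assumption, at the price of a less standard auction.

When the prior is known, one can simply charge expected externalities [7]. Hartline and Taggart [15] and Hartline et al. [14] build non-truthful auctions for single-parameter bidders from samples or past bids. Price-of-anarchy bounds for prior-free pay-your-bid auctions, and the limits of the usual ways to prove them, appear in [10, 13]. Obtaining common knowledge from the bidders and cross-checking it is a standard device in implementation theory [5, 19, 22]. Our concern is how little of it has to be sent.

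Communication lower bounds for auctions usually come from the difficulty of finding a good allocation [21, 23]. That task is trivial here. A second line of work measures the extra communication caused by incentives [2, 11], with exponential separations for specially constructed decision rules [8, 24]. Our separation is for welfare maximization and is caused by the payment format.

We borrow several techniques:

- Repeating a verifier's message and taking a union bound over proofs is the method behind lower bounds for annotated data streams [6].
- Checking one of several claimed partial sums is familiar from proofs of proximity [12].
- The box decomposition in Lemma 4.2 comes from range searching [3].
- The singular values of products of threshold matrices are used similarly in discrepancy theory [20].
- Lemma 6.3 is an approximate form of payoff equivalence [16].

## 2 Definitions and Preliminaries

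### 2.1 Pay-Your-Bid Auctions

There are $n\ge2$ bidders and $m\ge2$ outcomes. The auctioneer may also cancel the auction, an extra outcome $\bot$ worth zero to everyone. Bidder $i$ has a valuation $v_i\in[0,1]^m$, and her utility is her value minus her payment.

**Definition 1.** A *pay-your-bid auction* consists of a set of bids $B_i$ for each bidder, a probability $q(o\mid b_1,\dots,b_n)$ of choosing each outcome, and payments $p_i(b_i,o)\in[-1,1]$. Bids are simultaneous. If the sets $B_i$ are finite, the *bid length* is $\max_i\lceil\log_2|B_i|\rceil$.

This is the definition of [17], with randomization allowed and payments bounded. Some bound is necessary for our lower bounds, since an enormous fine would let a single rare spot check enforce any price.

A strategy maps valuations to distributions over bids. Given a prior and a strategy profile, the *regret* of a valuation is what a bidder with that valuation would gain by switching to a best response. The profile is an *$\epsilon$-equilibrium* if each bidder's expected regret is at most $\epsilon$. Its *welfare loss* is the expected optimal welfare minus the expected welfare achieved.

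**Definition 2.** An auction is *$\epsilon$-good* if, for every product prior, it has an $\epsilon$-equilibrium with welfare loss at most $\epsilon$. We write $L(m,\epsilon)$ for the least bid length of an $\epsilon$-good pay-your-bid auction with two bidders.

The strategies may depend on the prior, but the auction may not. Independence cannot be dropped, as a small example in Appendix A shows.

**Observation 1.** There are $\epsilon_0>0$ and a correlated prior, for one item and two bidders, under which no pay-your-bid auction has an $\epsilon_0$-equilibrium with welfare loss at most $\epsilon_0$.

### 2.2 VCG Utilities

Fix bidder $i$, and let $r$ be the sum of the valuations reported by the others. Her *price vector* is
$$\theta(o)=\min\Big(1,\ \max_{o'}r(o')-r(o)\Big),\qquad o\in[m].$$
Define
$$\kappa(x,\theta)=\max_{o\in[m]}\big(x(o)-\theta(o)\big)\in[0,1].$$
If she reports $x$ and the outcome $o$ maximizes $x+r$, then her VCG payment is $\theta(o)$ and $x(o)-\theta(o)=\kappa(x,\theta)$. For a distribution $\mu$ of price vectors, her expected VCG utility is $U_\mu(x)=\mathbf E_{\theta\sim\mu}\,\kappa(x,\theta)$.

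## 3 Audited Utility-Target Bidding

A bidder who reports $x$ and pays $x(o)-U_\mu(x)$ has the same incentives as under VCG. The auctioneer does not know $\mu$, so he must make her name the target $U_\mu(x)$ herself.

Let $\gamma<1$ be a power of two and let $\Gamma=\{0,\gamma,\dots,1\}^m$. When reports lie in $\Gamma$, so do price vectors.

**Definition 3.** An *audit scheme* consists of a finite set of *statements*, a finite set of *audits*, and a test that decides whether a statement passes an audit. A statement specifies a value bid $x\in\Gamma$, a target $\pi\in[0,1]$, and supporting data. For every distribution $\mu$ of price vectors in $\Gamma$, there must be a random audit with two properties.

- *Completeness.* Each $x$ has an honest statement with $|\pi-U_\mu(x)|\le\gamma$ that always passes.
- *Soundness.* A statement with $\pi=U_\mu(x)+\gamma+\Delta$, where $\Delta>0$, fails with probability at least $\Delta/(1+\Delta)$.

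An audit scheme defines the following pay-your-bid auction.

> **Algorithm 1: The audited utility-target auction.**
>
> 1. Each bidder submits a statement and an audit.
> 2. Test the statement of each bidder $i$ against the audit of bidder $i+1$, with indices modulo $n$.
> 3. If all tests pass, choose $o\in[m]$ maximizing $\sum_i x_i(o)$ and charge each bidder $x_i(o)-\pi_i$.
> 4. Otherwise choose $\bot$ and charge each bidder a deposit of 1.

The target acts as a rebate, as in the ad auction of [17]. Here the net payment may be negative at some outcomes.

**Lemma 3.1.** Algorithm 1 is $\max(n,3)\gamma$-good.

*Proof.* Each bidder rounds her valuation down to $\Gamma$. Let $\mu_i$ be the resulting distribution of bidder $i$'s price vector. Bidder $i$ sends her honest statement for $\mu_i$, together with an audit for $\mu_{i-1}$ drawn independently of her valuation. All tests pass, and the welfare loss is at most $n\gamma$.

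Fix bidder $i$ with valuation $v$, and write $U=U_{\mu_i}$. Her honest utility is at least her target, which is at least $U(v)-2\gamma$.

Now consider a deviation with value bid $x$ and target $\pi$, and let $\Delta=\max(0,\pi-U(x)-\gamma)$. Her utility is always at least $-1$, so causing a cancellation through her own audit never helps her. We may therefore ignore that audit. If the auction is not cancelled, her utility is
$$v(o)-x(o)+\pi\le\kappa(v,\theta)-\kappa(x,\theta)+\pi .$$
The right side has expectation at most $U(v)+\gamma+\Delta$. Her statement fails with some probability $\phi\ge\Delta/(1+\Delta)$, independently of the other value bids. Her expected utility is therefore at most
$$(1-\phi)(U(v)+\gamma+\Delta)-\phi\le U(v)+\gamma .$$
So her regret is at most $3\gamma$. ∎

In this equilibrium utilities are never negative, and expected payments are within $\gamma$ of those of VCG on the rounded valuations.

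## 4 Upper Bounds

**Theorem 4.1.** For $n\ge2$ bidders, $m$ outcomes and $0<\epsilon\le1/2$, there are $\epsilon$-good pay-your-bid auctions with bid length

1. $\tilde O(n\,m^{3/2}/\epsilon)$, and
2. $m^{O(m)}\log^2(n/\epsilon)$.

Here $\tilde O$ hides factors polylogarithmic in $nm/\epsilon$. By Lemma 3.1, it suffices to construct audit schemes with $\gamma=\Theta(\epsilon/n)$.

### 4.1 Auditing a Sample

*Proof of part 1.* By Hoeffding's inequality and a union bound over $\Gamma$, there is $k=O(\sqrt{m\log(1/\gamma)}/\gamma)$ with the following property. For every $\mu$ there is a $k\times k$ array of price vectors over which the average of $\kappa(x,\cdot)$ is within $\gamma$ of $U_\mu(x)$ for all $x\in\Gamma$.

A statement lists $x$ and $k$ multiples of $\gamma/k$ in $[0,1]$. Its target is their mean. The honest statement lists the row averages of $\kappa(x,\cdot)$. The audit names a uniformly random row and lists its $k$ vectors. The test fails if the number claimed for that row exceeds the row's average.

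If $\pi=U_\mu(x)+\gamma+\Delta$, the claims exceed the row averages by at least $\Delta$ on average. No excess is larger than 1, so at least a $\Delta$ fraction of the rows cause failure. A statement and an audit together take $\tilde O(km)$ bits. ∎

### 4.2 Auditing Cells

To make the length polylogarithmic in $1/\epsilon$, we write $1-\kappa$ as a short nonnegative combination of indicator functions. The next lemma is proved in Appendix A.

**Lemma 4.2.** There are an integer $h=m^{O(m)}\log(1/\gamma)$, an indexed family $\mathcal C$ of subsets of $\Gamma$ called *cells*, weights $w_C>0$, and subfamilies $Q(x)\subseteq\mathcal C$ for $x\in\Gamma$, such that for all $x\in\Gamma$ and all price vectors $\theta\in\Gamma$:

- (a) $\kappa(x,\theta)=1-\sum_{C\in Q(x)}w_C\,\mathbf 1[\theta\in C]$;
- (b) $|Q(x)|\le h$ and $\sum_{C\in\mathcal C:\,\theta\in C}w_C\le h$;
- (c) $\log|\mathcal C|=O(m^2+m\log(1/\gamma))$.

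*Proof of Theorem 4.1, part 2.* A statement lists $x$ and, for each $C\in Q(x)$, a nonnegative multiple $c_C$ of $\gamma/h$. These numbers must sum to at most 1, and the target is $1-\sum_C c_C$. The honest number $c^*_C$ is $w_C\mu(C)$ rounded down. By (a) and (b), the honest target lies in $[U_\mu(x),U_\mu(x)+\gamma]$.

The audit consists of $h$ independent draws. Each draw selects cell $C$ with probability $w_C\mu(C)/h$, and is blank with the remaining probability. This is possible by (b). Each selected cell is listed with its number $c_C^*$. The test fails if a listed cell belongs to $Q(x)$ and the statement claims less than the listed number.

Honest statements pass. If $\pi=U_\mu(x)+\gamma+\Delta$, then $\sum_{C\in Q(x)}(c_C^*-c_C)\ge\Delta$. Hence the understated cells have $\sum w_C\mu(C)\ge\Delta$, and the test fails with probability at least
$$1-(1-\Delta/h)^h\ge1-e^{-\Delta}\ge\Delta/(1+\Delta).$$
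The length is $O\big(h\log|\mathcal C|+h\log(h/\gamma)+m\log(1/\gamma)\big)=m^{O(m)}\log^2(1/\gamma)$. ∎

## 5 Audited Auctions for Sponsored Search

In a *single-parameter* setting, $v_i(o)=t_i\,a_i(o)$, where $a_i(o)\in[0,1]$ is public and $t_i\in[0,1]$ is private. In sponsored search, $a_i(o)$ is the click probability of ad $i$ under the page layout $o$, and $t_i$ is the value of a click. Click probabilities need not be separable and may depend on the other ads shown.

**Theorem 5.1.** Every single-parameter setting with $n\ge2$ bidders has a pay-your-bid auction whose bids are four real numbers and one bit, with the following property. For every product prior there is an exact mixed Bayes–Nash equilibrium in which the outcome is always efficient and each type's expected payment equals her expected VCG payment. In this equilibrium she pays the price per click that she bid, and this price is at most her value.

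*Proof.* Bidder $i$ submits a value $x_i$, a price per click $\beta_i$, and a floor $y_i$, all in $[0,1]$. She also submits an interval $I_i$ of the form $[s,1]$ or $(s,1]$. If $x_i\in I_{i+1}$ and $\beta_i<y_{i+1}$ for some $i$, the auction is cancelled and everyone pays 1. Otherwise the auctioneer maximizes $\sum_i x_ia_i(o)$, breaking ties in a fixed order, and charges $\beta_ia_i(o)$.

Let $A_i(x)$ and $P_i(x)$ be bidder $i$'s expected clicks and expected payment under VCG when she reports $x$ and the others are truthful. Put $\beta_i^*(x)=P_i(x)/A_i(x)$, or $0$ if $A_i(x)=0$. Individual rationality of VCG gives $\beta_i^*(x)\le x$. For $x<x'$, its truthfulness gives $A_i(x')\ge A_i(x)$ and
$$P_i(x')\ge P_i(x)+x\big(A_i(x')-A_i(x)\big)\ge\beta_i^*(x)A_i(x').$$
So $\beta_i^*$ is nondecreasing.

In equilibrium, bidder $i$ bids $x_i=t_i$ and $\beta_i=\beta_i^*(t_i)$. She draws $y_i$ uniformly and independently, and sends $I_i=\{x:\beta_{i-1}^*(x)\ge y_i\}$. The auction is never cancelled, and she obtains her expected VCG utility $U\ge0$.

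As in Lemma 3.1, causing a cancellation through her own floor cannot help her. Suppose she bids $(x,\beta)$, and let $\Delta=\max(0,\beta_i^*(x)-\beta)$. Her neighbor's floor cancels the auction exactly when $\beta<y_{i+1}\le\beta_i^*(x)$. This event has probability $\Delta$ and is independent of all values. If it does not occur, her expected utility is $(t_i-\beta)A_i(x)\le U+\Delta$. She therefore obtains at most $(1-\Delta)(U+\Delta)-\Delta\le U$. ∎

## 6 Lower Bounds

### 6.1 Results

**Theorem 6.1.**

1. For all large $m$ and all $\epsilon\le2^{-2m^2}$, we have $L(m,\epsilon)\ge m^{m/2}\,2^{-O(m)}$.
2. For every $c<1/2$ there is $C_c$ such that $L(m,\epsilon)\ge\epsilon^{-c}$ for all sufficiently small $\epsilon$ and all $m\ge C_c\log(1/\epsilon)$.

Together with Theorem 4.1, this gives $L(m,2^{-2m^2})=m^{\Theta(m)}$. The proof uses only finitely supported priors and only the incentives of bidder 1.

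Both parts follow from one reduction. Below, $y\le x$ is the coordinatewise order, and $\mathbf E_x,\mathbf E_y$ denote uniform averages.

**Definition 4.** Let $d,M\ge2$ be integers and let $\delta,\rho\in[(2M)^{-d},1]$. A *$(K,\delta,\rho)$-system in $[M]^d$* consists of sets $X,Y\subseteq[M]^d$, real functions $g_1,\dots,g_K$ on $Y$, and real functions $e_1,\dots,e_K$ on $X$, such that:

- (S1) $\sum_a g_a(y)^2\le K$ for all $y\in Y$;
- (S2) $|e_a|\le1$ and $\mathbf E_x[e_a(x)e_{a'}(x)]=\rho\,\mathbf 1[a=a']$;
- (S3) $\mathbf E_y\big[g_a(y)\mathbf 1[y\le x]\big]=\sigma_ae_a(x)$ for all $x\in X$, where $\delta\le\sigma_a\le2\delta$.

The functions $g_a$ will perturb bidder 2's prior, and the functions $e_a$ will describe the effect on bidder 1's utility.

**Lemma 6.2.** There is an absolute constant $C$ with the following property. If a $(K,\delta,\rho)$-system in $[M]^d$ exists, $m\ge d+1$, and $\epsilon\le\delta\rho\,(dM)^{-C}$, then
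$$L(m,\epsilon)+d\log_2M\ \ge\ \rho\sqrt{K\delta}\,(dM)^{-C}.$$

*Proof of Theorem 6.1, part 1.* Take $d=m-1$, $M=2^d$ and $X=Y=[M]^d$. For $1\le a<M$ and $x\in[M]$, a telescoping sum gives
$$\frac1M\sum_{y=1}^{x}\cos\frac{\pi a(y-1/2)}{M}=s_a\sin\frac{\pi ax}{M},\qquad s_a=\frac1{2M\sin(\pi a/2M)}.$$
These sines are pairwise orthogonal on $[M]$, with mean square $1/2$. Also $1/(2M)\le s_a\le1/2$ and $s_a\ge1/(\pi a)$, so $\sum_as_a\ge(\ln M)/\pi$.

For $a\in[M-1]^d$, let $g_a$, $e_a$ and $\sigma_a$ be the products over the $d$ coordinates of the cosines, the sines, and the numbers $s_{a_j}$, respectively. Then $\sum_a\sigma_a\ge(d\ln2/\pi)^d$. The $\sigma_a$ fall into at most $d(d+1)$ ranges $[\delta,2\delta)$, with $\delta\ge(2M)^{-d}$ a power of two. Keep the $K$ indices in the range that contributes most to the sum. They form a system with $\rho=2^{-d}$ and
$$K\delta\ge\frac{(d\ln2/\pi)^d}{2d(d+1)}=d^d\,2^{-O(d)}.$$
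We have $\delta\rho(dM)^{-C}\ge2^{-d^2-O(d)}\ge2^{-2m^2}$ for large $m$. Lemma 6.2 now gives the bound. ∎

*Proof of part 2.* Let $H$ be a $k\times k$ Hadamard matrix, where $k$ is a power of two so large that
$$\frac12\cdot\frac{\log(\sqrt k/2)}{\log(2\sqrt k)}>c .$$
Take $M=2$ and $d=2ks$, with coordinates indexed by $(\ell,j,\xi)\in[s]\times[k]\times\{\pm1\}$.

For $i\in[k]^s$, let $x^i$ equal 2 at the coordinates $(\ell,j,\xi)$ with $\xi=H_{i_\ell j}$, and 1 elsewhere. For $(j,\xi)\in[k]^s\times\{\pm1\}^s$, let $y^{j,\xi}$ equal 2 at the $s$ coordinates $(\ell,j_\ell,\xi_\ell)$, and 1 elsewhere. These points form $X$ and $Y$. Note that $y^{j,\xi}\le x^i$ exactly when $\xi_\ell=H_{i_\ell j_\ell}$ for all $\ell$.

Put $K=k^s$, and for $a\in[k]^s$ define
$$g_a(y^{j,\xi})=\sqrt K\,\mathbf 1[j=a]\prod_\ell\xi_\ell,\qquad e_a(x^i)=\prod_\ell H_{i_\ell a_\ell}.$$
This is a system with $\rho=1$ and $\sigma_a=\delta=\sqrt K/(2k)^s=(2\sqrt k)^{-s}$. Hence $K\delta=(\sqrt k/2)^s$.

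Choose the largest $s$ with $\epsilon\le\delta(2d)^{-C}$. Then $s=(1-o(1))\log(1/\epsilon)/\log(2\sqrt k)$ as $\epsilon\to0$. Lemma 6.2 gives $L(m,\epsilon)\ge\epsilon^{-c}$ for small $\epsilon$ and all $m\ge2ks+1$. ∎

### 6.2 Proof of the Reduction

Fix a system and an $\epsilon$-good auction with bid length $L$. Set
$$L'=L+d\log_2M,\qquad\eta=\frac1{2M},\qquad\lambda=\sqrt{2\ln(512|Y|/\rho)},\qquad\alpha=\frac{\delta\rho\eta}{384\lambda}.$$
Then $\alpha\ge\delta\rho(dM)^{-O(1)}$ and $\log(1/\alpha)=O(d\log M)$.

**The Valuations.** Name $d+1$ of the outcomes $0,1,\dots,d$. All other outcomes are worth zero to both bidders. For $x\in X$, $y\in Y$, $w\in\{\pm1\}$ and $1\le j\le d$, define valuations $v^x$ for bidder 1 and $r^{y,w}$ for bidder 2 by
$$v^x(0)=1,\qquad v^x(j)=1-\eta x_j,$$
$$r^{y,w}(0)=\eta\,\frac{2+w}4,\qquad r^{y,w}(j)=\eta\Big(y_j+\frac j{8d}\Big).$$
The welfare of outcome 0 is $1+\eta/4$ or $1+3\eta/4$. The welfare of outcome $j$ is $1+\eta(y_j-x_j+j/(8d))$. So the efficient outcome $f(x,y)$ does not depend on $w$, and it equals 0 exactly when $y\le x$. Every other outcome has welfare lower by at least $\zeta=\eta/(8d)$.

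**The Priors.** For $z\in\{\pm1\}^K$, let
$$\psi_z(y)=\frac1{\lambda\sqrt K}\sum_az_ag_a(y),\qquad F_z(x)=\sum_az_a\sigma_ae_a(x).$$
Call $z$ *admissible* if $|\psi_z|\le1$ on $Y$. By (S1) and Hoeffding's inequality, a uniform $z$ is inadmissible with probability at most $2|Y|e^{-\lambda^2/2}=\rho/256$.

For admissible $z$, bidder 2 draws $y$ uniformly and then draws $w$ with conditional mean $\psi_z(y)$. Let
$$G_z(v)=\mathbf E\max_o\big(v(o)+r^{y,w}(o)\big),$$
where the maximum includes $\bot$. Let $G_0$ be the same quantity when $w$ is unbiased and independent of $y$. By (S3),
$$G_z(v^x)=G_0(v^x)+\frac{\eta}{4\lambda\sqrt K}\,F_z(x).\tag{1}$$
Thus $z$ affects the optimal welfare at $v^x$, but it does not affect the distribution of the efficient outcome there.

Given a strategy profile, let $U(v)$ be bidder 1's best-response utility at valuation $v$. Let $\mathrm{reg}(v)$ be her regret, and let $\mathrm{loss}(v)$ be the welfare loss conditional on $v$. The next lemma, proved in Appendix A, says that $U$ must follow $G_z$.

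**Lemma 6.3.** There are $T=(dM)^{O(1)}$ and a finitely supported prior for bidder 1 such that the following holds for every admissible $z$. In any $\epsilon$-equilibrium with welfare loss at most $\epsilon$, both $\mathbf E_x\,\mathrm{reg}(v^x)$ and $\mathbf E_x\,\mathrm{loss}(v^x)$ are at most $T\epsilon$. Moreover, for some $c\in[-2,1]$,
$$\mathbf E_x\big|U(v^x)-G_z(v^x)-c\big|\le\alpha/2+4T\epsilon .$$

If the constant $C$ in Lemma 6.2 is large enough, its hypothesis implies $\epsilon\le\alpha\zeta/(16T)$. The last bound is then at most $\alpha$. For each admissible $z$, fix such an equilibrium; one exists because the auction is $\epsilon$-good.

**Recovering Utilities from a Few Bids.** The following step is the one that uses the pay-your-bid property.

**Lemma 6.4.** Let $S=\lceil8(L'+2)/\alpha\rceil$. There is a decoder, independent of $z$, that maps a list of $S$ elements of $Y\times B_2$ to a function $\hat U$ on $X$. For every admissible $z$, some list gives $\mathbf E_x|\hat U(x)-U(v^x)|\le4\alpha$.

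*Proof.* For $b\in B_1$, define the utility that bid $b$ would earn if the outcome were always efficient:
$$N(x,b)=\mathbf E_y\big[v^x(f(x,y))-p_1(b,f(x,y))\big].$$
This does not depend on $z$, because $y$ is uniform and $p_1$ does not involve bidder 2's bid.

Let $\mathrm{miss}(x,b)$ be the expectation of $1-q(f(x,y)\mid b,b_2)$, where $(y,b_2)$ has its equilibrium distribution. Utilities lie in $[-1,2]$. So the true expected utility $u(x,b)$ of bidding $b$ with valuation $v^x$ satisfies
$$|u(x,b)-N(x,b)|\le3\,\mathrm{miss}(x,b).\tag{2}$$
Given a list, let $\widehat{\mathrm{miss}}(x,b)$ be the average of the same quantity over the list. The decoder outputs
$$\hat U(x)=\max_{b\in B_1}\big(N(x,b)-6\,\widehat{\mathrm{miss}}(x,b)\big).$$

Draw the list independently from the equilibrium distribution of $(y,b_2)$. If $\mathrm{miss}(x,b)>\alpha$, the multiplicative Chernoff bound shows that $\widehat{\mathrm{miss}}(x,b)<\mathrm{miss}(x,b)/2$ has probability at most $e^{-\alpha S/8}$. There are at most $2^{L'}$ pairs $(x,b)$. So with probability at least $3/4$, all pairs satisfy $\mathrm{miss}\le2\,\widehat{\mathrm{miss}}+\alpha$. By (2), we then have $\hat U(x)\le U(v^x)+3\alpha$ for all $x$.

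For the other direction, let $x$ be uniform and draw $b$ from the equilibrium strategy of $v^x$. Each miss costs at least $\zeta$ in welfare, so $\mathbf E_{x,b}\,\mathrm{miss}(x,b)\le T\epsilon/\zeta$. By Markov's inequality, with probability at least $1/2$ the list satisfies $\mathbf E_{x,b}\,\widehat{\mathrm{miss}}(x,b)\le2T\epsilon/\zeta$. By (2),
$$U(v^x)-\hat U(x)\le\mathrm{reg}(v^x)+\mathbf E_b\big[3\,\mathrm{miss}(x,b)+6\,\widehat{\mathrm{miss}}(x,b)\big].$$
The right side is nonnegative, and its average over $x$ is at most $16T\epsilon/\zeta\le\alpha$. Some list satisfies both events, and its error is at most $4\alpha$. ∎

**Counting.** It remains to show that short lists cannot describe all the functions $F_z$.

*Proof of Lemma 6.2.* A *description* is a list as in Lemma 6.4 together with a multiple $\hat c$ of $\alpha$ in $[-2,1]$. There are at most $2^{L'S}\cdot5/\alpha$ descriptions. Each one determines a function
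$$\hat F(x)=\frac{4\lambda\sqrt K}{\eta}\big(\hat U(x)-G_0(v^x)-\hat c\big).$$
Let $\mathcal F$ be the set of the sign functions $X\to\{\pm1\}$ of all these $\hat F$, with zero counted as positive. Then $\mathcal F$ does not depend on $z$, and $\ln(2|\mathcal F|)=O(L'^2/\alpha)$.

Put $\tau=\delta\rho\sqrt K$. By (1) and Lemmas 6.3 and 6.4, every admissible $z$ has a description with
$$\mathbf E_x|\hat F-F_z|\le\frac{4\lambda\sqrt K}{\eta}\cdot6\alpha=\frac\tau{16}.$$
Its sign function $s$ satisfies $|F_z|\le sF_z+2|\hat F-F_z|$ at every point. Hence, for admissible $z$,
$$\mathbf E_x|F_z|\le\max_{s\in\mathcal F}\big|\mathbf E_x[sF_z]\big|+\tau/8.\tag{3}$$

Now let $z$ be uniform. Khintchine's inequality gives $\mathbf E_z|\sum_az_ac_a|\ge\frac12(\sum_ac_a^2)^{1/2}$ for all reals $c_a$. Since $|e_a|\le1$,
$$\mathbf E_z\mathbf E_x|F_z|\ge\frac{\delta\sqrt K}2\,\mathbf E_x\Big(\frac1K\sum_ae_a^2\Big)^{1/2}\ge\frac{\delta\sqrt K}2\,\mathbf E_x\Big[\frac1K\sum_ae_a^2\Big]=\frac\tau2 .$$
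By Cauchy–Schwarz, the inadmissible $z$ contribute at most $\sqrt{\rho/256}\cdot2\delta\sqrt{K\rho}=\tau/8$ to the left side. With (3), this gives
$$\mathbf E_z\max_{s\in\mathcal F}\big|\mathbf E_x[sF_z]\big|\ge\tau/4 .$$

For fixed $s$, we have $\mathbf E_x[sF_z]=\sum_az_a\sigma_a\mathbf E_x[se_a]$. By (S2) and Bessel's inequality, the squares of these coefficients sum to at most $4\delta^2\rho$. The standard bound on a maximum of subgaussian variables therefore gives
$$\mathbf E_z\max_{s\in\mathcal F}\big|\mathbf E_x[sF_z]\big|\le2\delta\sqrt{2\rho\ln(2|\mathcal F|)} .$$
Comparing the two bounds yields $\ln(2|\mathcal F|)\ge K\rho/128$. Thus $L'^2=\Omega(\alpha K\rho)\ge K\delta\rho^2(dM)^{-O(1)}$, as required. ∎

## 7 Conclusion and Open Questions

The language that a prior-free pay-your-bid auction needs depends on what bidders know. Under complete information, one number beyond the valuation is enough [17]. Under independent private values, single-parameter bidders need only three more numbers and a bit. For general valuations with bounded payments, high precision takes $m^{\Theta(m)}$ bits, up to polylogarithmic factors in $1/\epsilon$. Under arbitrary correlation, no language brings the error to zero.

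Several questions remain.

1. *What are the exact exponents?* The exponent of $1/\epsilon$ lies between $1/2$ and $1$, and our bounds also leave open the constant in $m^{\Theta(m)}$.
2. *Is the deposit necessary?* Our lower bounds allow it and our upper bounds use it. Forbidding payments at a cancelled auction might lengthen bids further.
3. *Can bidders learn to audit?* The dynamics of [17] reach a good equilibrium under fixed values. We do not know whether comparably simple behavior reaches the equilibria constructed here.

## A Remaining Proofs

### A.1 Correlated Values

*Proof of Observation 1.* Bidder 1's value is uniform on $\{0,0.2,0.8,1\}$, and bidder 2's value is $0.1$ or $0.9$. Bidder 2 has the low value with probability $0.9$ when bidder 1's value is $0.2$ or $1$, and with probability $0.1$ otherwise.

Consider an $\epsilon$-equilibrium with welfare loss at most $\epsilon$. Every value profile has probability at least $1/40$, and every inefficient outcome loses at least $0.1$. So at each profile the outcome is efficient with probability $1-O(\epsilon)$.

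Let each type of bidder 1 imitate the next type in the cycle $0.8\to1\to0.2\to0\to0.8$, and add the four gains. The payments cancel up to $O(\epsilon)$. Indeed, types $0.2$ and $0.8$ are imitated by types with the same beliefs. The bids of types $1$ and $0$ almost always win and almost always lose, respectively, so by the pay-your-bid property they cost the same under either belief.

The changes in expected value sum to $0.72-0.1-0.18+0=0.44$, up to $O(\epsilon)$. The four regrets sum to at most $4\epsilon$. This is impossible for small $\epsilon$. ∎

### A.2 The Cell Decomposition

*Proof of Lemma 4.2.* Let $J=\log_2(1/\gamma)$. For $0\le j\le J$, let $x^j$ be $x$ rounded up, and $\theta^j$ be $\theta$ rounded down, to multiples of $2^{-j}$. Put $x^{-1}\equiv1$ and $\theta^{-1}\equiv0$, and define $\kappa_j=\max_o(x^j(o)-\theta^j(o))$.

Then $\kappa_{-1}=1$ and $\kappa_J=\kappa(x,\theta)$. In passing from level $j-1$ to level $j$, each coordinate of the rounded $x$ falls by $0$ or $2^{-j}$, and each coordinate of the rounded $\theta$ rises by $0$ or $2^{-j}$. Hence
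$$1-\kappa(x,\theta)=\sum_{j=0}^J\sum_{e=1}^2 2^{-j}\,\mathbf 1\big[\kappa_{j-1}-\kappa_j\ge e2^{-j}\big].$$

Split each event in this sum according to the first maximizer $o$ in $\kappa_j$ and the first maximizer $o'$ in $\kappa_{j-1}$. For fixed $(j,e,o,o')$, the resulting event is given by upper bounds, depending only on $x$, on the following $D=2m-1$ functions of $\theta$:
$$\theta^j(o)-\theta^j(p)\ \ (p\ne o),\qquad\theta^{j-1}(o')-\theta^{j-1}(p)\ \ (p\ne o'),\qquad\theta^{j-1}(o')-\theta^j(o).$$
Add 1 to each function and multiply by $2^j$. This gives integers $u_1,\dots,u_D\in[0,2^{j+1}]$. The event takes the form $\{u_1<t_1,\dots,u_D<t_D\}$, where the integers $0\le t_k<2^{j+2}$ depend only on $x$.

Write these integers with $D$ digits in base $B=\lceil2^{(j+2)/D}\rceil$. Call a nonempty set of integers *basic* if it is defined by fixing the first $\ell-1$ digits and placing a strict upper bound on digit $\ell$, for some $\ell\le D$. Each set $\{u<t\}$ is a disjoint union of at most $D$ basic sets, one for each position at which $u$ can first differ from $t$. Each integer lies in at most $DB$ basic sets.

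A cell is indexed by $(j,e,o,o')$ and a list of $D$ basic sets. It consists of the $\theta$ for which each $u_k$ lies in the $k$th set, and its weight is $2^{-j}$. Each event above is a disjoint union of at most $D^D$ cells. Let $Q(x)$ consist of all these cells. Then (a) holds, and $|Q(x)|\le2m^2(J+1)D^D$.

For fixed $(j,e,o,o')$, the cells containing a given $\theta$ have total weight at most
$$2^{-j}(DB)^D\le2^{-j}(2D)^D\,2^{j+2}=4(2D)^D .$$
So (b) holds with $h=8m^2(J+1)(2D)^D$. Finally, a basic set can be named with $O(m+J)$ bits, which gives (c). ∎

### A.3 Approximate Payoff Equivalence

*Proof of Lemma 6.3.* Fix $x$, and put $G(t)=G_z(tv^x)$ for real $t$. This function is an average of maxima of lines with slopes in $[0,1]$. The lines come from a set of at most $(d+2)M$ lines that does not depend on $z$. So the breakpoints of $G$ lie in a set $Z_x$, independent of $z$, of size at most $P=((d+2)M)^2$.

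Starting from $[0,1]$, repeatedly halve any interval $[t,t+\Delta]$ for which $\Delta>\alpha/(8P)$ and $[t-\Delta,t+2\Delta]$ meets $Z_x$. At most $4P$ intervals of each length satisfy the second condition. The final partition therefore has at most
$$T=4P\lceil\log_2(8P/\alpha)\rceil+2=(dM)^{O(1)}$$
endpoints. Call a final interval *bad* if it satisfies the second condition. The bad intervals all have the same length, and their total length is at most $\alpha/2$.

Bidder 1's prior picks $x$ uniformly, picks a uniform endpoint $t$ of its partition, and gives her the valuation $tv^x$. Since $t=1$ has conditional probability at least $1/T$, the bounds on $\mathbf E_x\,\mathrm{reg}(v^x)$ and $\mathbf E_x\,\mathrm{loss}(v^x)$ follow.

For an endpoint $t$, write $U(t)$, $\mathrm{reg}(t)$ and $\mathrm{loss}(t)$ for the quantities at $tv^x$, and put $\mathrm{err}(t)=\mathrm{reg}(t)+\mathrm{loss}(t)$. Let $A(t)$ be the expectation of $v^x(o)$ under the equilibrium strategy of $tv^x$. Evaluating that same strategy at the valuation $t'v^x$ shows that, for every real $t'$,
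$$U(t')\ge U(t)-\mathrm{reg}(t)+(t'-t)A(t),$$
$$G(t')\ge G(t)-\mathrm{loss}(t)+(t'-t)A(t).$$
Apply these at both ends of a final interval $[t,t+\Delta]$ to obtain
$$G(t)-G(t-\Delta)-\mathrm{err}(t)\ \le\ U(t+\Delta)-U(t)\ \le\ G(t+2\Delta)-G(t+\Delta)+\mathrm{err}(t+\Delta).$$
If the interval is not bad, both increments of $G$ here equal $G(t+\Delta)-G(t)$. If it is bad, they differ from that number by at most $\Delta$. Summing over the partition gives
$$\big|U(1)-U(0)-G(1)+G(0)\big|\le\alpha/2+2\sum_t\mathrm{err}(t).$$
The average over $x$ of $\sum_t\mathrm{err}(t)$ is at most $2T\epsilon$. The number $c=U(0)-G(0)$ refers to the zero valuation, so it does not depend on $x$, and it lies in $[-2,1]$. ∎
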